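\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\title{Many-Device Over-the-Air Aggregation with an Antenna Array:\\
Exact High-SNR Limits and the Loss of Array Gain under Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resource allocation for over-the-air (OTA) federated learning usually prices the uplink by the error of one linear combining vector. It has not been known how much better a multi-antenna server could do with arbitrary codes. The cut-set bound leaves room for a power gain proportional to the number of antennas $M$. This paper answers the question in the limit of many devices, with $M$ fixed and the blocklength unrestricted. We consider independent updates, real channel inputs, no feedback within a round, and known static channel vectors $\bh$ drawn independently from a density with finite second moment. Let $P$ be the average power per device, and let $1/\Gamma$ be the infimum of $\E[1/(\bh^\top Q\bh)]$ over positive semidefinite matrices $Q$ of unit trace. If $P\Gamma\ge12$, the capacity for computing exact sums tends to $\frac12\log(P\Gamma)$, and the least mean-square error for a sum of unit-variance Gaussian updates with an integer number $\ell$ of channel uses per coordinate tends to $(P\Gamma)^{-\ell}$. Orthogonal space--time combining with lattice coding attains both limits. A weaker converse in terms of $P\Gamma$ holds at every power. Under Rayleigh fading with unit noise power, $\Gamma=1-1/M$, so no code obtains a gain that grows without bound with the array. The main step shows that, when the channels are continuously distributed, every code effectively uses at most one receive dimension per channel use.
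\end{abstract}

\section{Introduction}
In over-the-air federated learning (OTA-FL), devices transmit their model updates simultaneously and the wireless channel adds them. The energy, delay, and error of this step must be weighed against the other costs of training. Karbalayghareh, Love, and Brinton~\cite{KLB} recently did so in a joint design of sensing, computation, and communication. In their uplink, each single-antenna device sends a real multiple of its update, and a base station (BS) with $M$ antennas applies one combining vector. The resulting mean-square error (MSE) enters their convergence bound and their resource allocation.

That MSE describes one architecture. To know what aggregation really costs, one needs the least error that \emph{any} encoders and receiver can achieve with given energy and time. The largest uncertainty concerns the array. For a single device, $M$ antennas reduce the required power by a factor of order $M$. With many devices, one combining vector cannot point at all of them, and under Rayleigh fading the power it needs diverges (Proposition~\ref{prop:single}). A nonlinear receiver, however, could decode several partial sums, cancel interference, or exploit alignment over long blocks. The cut-set bound allows such a receiver to keep the full array gain for every device at once.

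We show that it cannot, and we find the gain that it can keep.

\subsection{Related Works}
Linear multi-antenna aggregation was developed by Chen \emph{et al.}~\cite{Chen}, Zhu and Huang~\cite{ZhuHuang}, and Yang \emph{et al.}~\cite{Yang}. Within that class, combiner design is dual to multicast beamforming~\cite{ZhuHuang}, which is NP-hard~\cite{SDL}. Jindal and Luo~\cite{JL} studied multicast capacity, including its loss of array gain with many users. The duality is an identity between linear designs and gives no converse for general aggregation codes. Amiri \emph{et al.}~\cite{Amiri} studied the benefit of a growing array for a fixed number of devices, which is the opposite regime to ours.

Nazer and Gastpar~\cite{NG08,NG11} and Wilson \emph{et al.}~\cite{Wilson} gave lattice schemes for computing sums over Gaussian channels. Multi-antenna versions appear in~\cite{Zhan} and, for federated learning, in~\cite{AV}. The standard converse is the cut-set bound, and its tightness was posed as an open problem even for one antenna~\cite[Remark~4]{NG11}. Stronger converses are known for certain discrete channels~\cite{Khisti,KND}. Degrees-of-freedom results for computation~\cite{NW,DSJ} do not resolve constant factors in power, and the array gain is such a factor. We know of no earlier converse that determines it over all codes.

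\subsection{Contributions}
Our results hold for independent updates, known static channels drawn from a density, and no feedback within a round. The number of devices tends to infinity after the blocklength has been optimized.
\begin{itemize}
\item We prove that every code with bounded average power behaves, for almost all devices, as if the BS used a linear space--time combiner with one output per channel use (Lemma~\ref{lem:collapse}). No algebraic structure is assumed.
\item For real channel inputs and $P\Gamma\ge12$, we determine the limiting computation capacity and the limiting Gaussian MSE, under either a sum or a per-device power constraint (Theorem~\ref{thm:main}). The gain $\Gamma$ is the value of a convex program.
\item For the Rayleigh uplink of~\cite{KLB} with a sum power constraint, we obtain $\Gamma=(1-1/M)/\sigma_z^2$. At the rates covered by the exact result, two antennas need less than $3$~dB more power than any larger array. The $3$~dB conclusion also holds for complex inputs (Corollary~\ref{cor:rayleigh}).
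\end{itemize}

The converse rests on the following mechanism. A sum of many independent signals is flat along some subspace and nearly discrete along its complement. Only the discrete part helps the BS. If the devices used too many discrete directions, those with nearly equal channels would create detail at every fine scale, contradicting discreteness.

The flat--discrete decomposition is an analogue of Hochman's inverse theorem for entropy~\cite{Hochman}, which concerns a fixed dimension. We need uniformity in the blocklength, and obtain it from Stam's inequality~\cite{Stam} and the Hermite expansion of the score used in entropic central limit theorems~\cite{Barron}. The last step uses Talagrand's transport inequality~\cite{Talagrand}, which Polyanskiy and Wu~\cite{PW} applied to converses for Gaussian networks.

\emph{Notation:} Logarithms are natural. $H$ denotes discrete or differential entropy, as appropriate, and $\|\cdot\|$ the Euclidean or operator norm. The vectors $\be_j$ form the standard basis, $\Pi^\perp=\bI-\Pi$ for an orthogonal projection $\Pi$, and $\cQ=\{Q\in\R^{m\times m}:Q\succeq0,\ \tr Q=1\}$.

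\section{System Model}
\subsection{Uplink Channel}
Device $i\in[N]$ holds an update $V_i$ and transmits $X_i\in\R^n$ over $n$ channel uses. The BS has $m$ real receive dimensions and observes
\begin{align}
Y=S+Z,\qquad S=\sum_{i=1}^N T_i,\qquad T_i=B(\bh_i)X_i,\qquad B(\bh)x\triangleq\bh\otimes x,
\label{eq:channel}
\end{align}
where $\bh_i\in\R^m$ and $Z\sim\cN(0,\bI_{mn})$ is independent of the devices. It wants the sum $F=\sum_iV_i$.

In~\cite{KLB}, real symbols pass through channels $\mathcal{CN}(0,\bI_M)$ with noise $\mathcal{CN}(0,\sigma_z^2\bI_M)$. Stacking real and imaginary parts and scaling by $\sqrt2/\sigma_z$ gives~\eqref{eq:channel} with
\begin{align}
m=2M,\qquad \bh_i\sim\cN(0,\sigma_z^{-2}\bI_m).
\label{eq:rayleigh}
\end{align}

\subsection{Codes and Assumptions}
\begin{enumerate}[leftmargin=*,label=\textbf{A\arabic*.}]
\item \textbf{Continuous static fading:} The vectors $\bh_1,\bh_2,\ldots$ are i.i.d.\ with a law $\nu$ that has a density on $\R^m$ and a finite second moment. They are constant during the round and known to all terminals. Performance is evaluated conditionally on them.
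\item \textbf{Independent updates:} The $V_i$ are independent. In \emph{exact aggregation}, they are uniform on a finite abelian group $\mathbb G$, which the designer may choose. In \emph{analog aggregation}, they are $\cN(0,\bI_d)$, and $n=\ell d$ for a fixed integer $\ell\ge1$.
\item \textbf{Arbitrary one-way codes:} $X_i$ is any function of $V_i$, private randomness, and all the channel vectors. The decoder is arbitrary.
\item \textbf{Power:} With $P_i=\E\|X_i\|^2/n$, either $\frac1N\sum_iP_i\le P$ (sum constraint) or $P_i\le P$ for all $i$ (per-device constraint).
\end{enumerate}

\subsection{Performance Measures}
The \emph{computation capacity} $C_N$ is the supremum of the rates $R$ for which, with $\log|\mathbb G|\ge nR$ and $n\to\infty$, the BS can recover $F$ with vanishing error probability. The \emph{optimal distortion} $D_N$ is the infimum of $\E\|\widehat F-F\|^2/d$ over all $d$ and all codes. With equal aggregation weights, the MSE of the averaged update used in~\cite{KLB} is the distortion divided by $N^2$. The uplink time is proportional to $\ell d$ and the total uplink energy to $NP\ell d$.

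Both measures will be governed by
\begin{align}
\Gamma\triangleq
\begin{cases}
\displaystyle\sup_{Q\in\cQ}\Big(\E_{\bh\sim\nu}\Big[\frac1{\bh^\top Q\bh}\Big]\Big)^{-1} & \text{under the sum constraint},\\[3mm]
\displaystyle\sup_{Q\in\cQ}\ \essinf_{\bh\sim\nu}\ \bh^\top Q\bh & \text{under the per-device constraint},
\end{cases}
\label{eq:Gamma}
\end{align}
with $1/\infty=0$. To treat the two tasks together, define the information rate of a code as
\begin{align}
R_N\triangleq\frac1n\big[H(V_1)-H(F\mid Y)\big].
\end{align}
For error probability $p_e$ or distortion $D$, Fano's inequality and the Gaussian entropy bound give, respectively,
\begin{align}
R_N\ge\frac{(1-p_e)\log|\mathbb G|-\log2}{n},\qquad R_N\ge\frac1{2\ell}\log\frac1D.
\label{eq:operational}
\end{align}
Revealing all devices except $i$ to the BS gives the cut-set bound
\begin{align}
R_N\le\tfrac12\log\big(1+P_i\|\bh_i\|^2\big).
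\label{eq:cutset}
\end{align}

\section{Converse Analysis}
In this section, we show that $\|\bh_i\|^2$ must give way to $\bh_i^\top Q\bh_i$, for a single $Q\in\cQ$ shared by almost all devices.

\subsection{Preliminaries}
Almost surely, the empirical law of $\bh_1,\ldots,\bh_N$ converges weakly to $\nu$ and $\sum_{i\le N}\|\bh_i\|^2=O(N)$. Fix such a realization and a sequence of codes satisfying A1--A4, indexed by an infinite set of $N$. The blocklength $n$ may depend on $N$ in any way. The symbol $o(n)$ denotes a quantity whose ratio to $n$ vanishes as $N\to\infty$.

We say that $a_i\le o(n)$ for \emph{almost all devices} if, for every $\epsilon>0$, only $o(N)$ devices have $a_i>\epsilon n$. By Markov's inequality and weak convergence, the devices are \emph{tight}: for every $\epsilon>0$ there is a constant that bounds $\|\bh_i\|$, $P_i$, and $\E\|T_i\|^2/n$ for all but $\epsilon N$ devices.

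The pairs $U_i=(V_i,X_i)$ are independent. For a set $A$ of devices, write $U_A=(U_i)_{i\in A}$, $F_A=\sum_{i\in A}V_i$, and $S_A=\sum_{i\in A}T_i$. By A2, for any $i_0\in A$,
\begin{align}
I(U_{A\setminus\{i_0\}};F_A)=H(F_A)-H(V_{i_0})\le\frac n2\log|A|.
\label{eq:mask}
\end{align}

For a random vector $W$ with finite second moment, let $\cI(W;s)=I(W;W+\sqrt s\,Z)$, where $Z$ is an independent standard Gaussian of the same dimension. We use four standard facts.
\begin{enumerate}[leftmargin=*,label=\textbf{G\arabic*.}]
\item $\cI(W;s)$ is nonincreasing in $s$ and at most $\E\|W\|^2/(2s)$.
\item Mutual information is subadditive over observations that are conditionally independent given the input. In particular, $\cI(W\pm W';s+s')\le\cI(W;s)+\cI(W';s')$ even if $W$ and $W'$ are dependent.
\item For $s<s'$, the increment $\cI(W;s)-\cI(W;s')$ does not decrease when an independent vector is added to $W$. Indeed, the increment equals $\int_s^{s'}\mathrm{mmse}(W\mid W+\sqrt tZ)/(2t^2)\,dt$~\cite{GSV}, and revealing the added vector can only reduce the MMSE.
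\item The squared $2$-Wasserstein distance from any law to the standard Gaussian is at most twice its relative entropy with respect to that Gaussian~\cite{Talagrand}.
\end{enumerate}

\subsection{Decomposition of the Received Signal Space}
The first lemma splits $\R^{mn}$ in two. In the kernel of a projection $\Pi$, extra noise is harmless. In its range, reducing the noise reveals very little.

\begin{lemma}[Flat and discrete directions]
\label{lem:split}
Along a subsequence, there are orthogonal projections $\Pi=\Pi_N$ with the following properties, where $Z^{(s,u)}\sim\cN(0,s\Pi+u\Pi^\perp)$ is independent noise.
\begin{enumerate}[label=(\roman*)]
\item For some $u=u_N\to\infty$, $H(F\mid S+Z^{(1,u)})\le H(F\mid Y)+o(n)$.
\item There is a function $\omega\ge0$ with $\omega(s)/\log(1/s)\to0$ as $s\to0$ such that the following holds along every further subsequence. Fix $s\in\{1,\frac12,\frac14,\ldots\}$ and a fixed number of disjoint sets of devices, each containing at least a fixed positive fraction of $[N]$. One device can be chosen from each set so that the resulting set $A$ satisfies
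\begin{align}
I(U_A;S_A+Z^{(s,1)}\mid F_A)\le I(U_A;S_A+Z\mid F_A)+\omega(s)n+o(n).
\label{eq:discrete}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

It is essential that $\omega$ does not depend on the sets or on their number. We work along this subsequence from now on.

\subsection{Bounding the Number of Useful Dimensions}
A \emph{test} is a sequence of matrix-valued polynomials $L(\bh)=L_N(\bh)$ in $\bh\in\R^m$ such that $L(\bh)=L(\bh)\Pi$, with degree and coefficient norms bounded uniformly in $N$. A test is \emph{negligible} if, for every fixed $s>0$,
\begin{align}
\cI\big(L(\bh_i)T_i;s\big)\le o(n)\quad\text{for almost all devices}.
\end{align}
The next lemma is the only place where the density of $\nu$ is used.

\begin{lemma}[Differentiation]
\label{lem:diff}
If a test $L$ is negligible, then so is each partial derivative $\partial_jL$.
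\end{lemma}
\begin{proof}
See Appendix~\ref{app:diff}.
\end{proof}

\begin{lemma}[One dimension per channel use]
\label{lem:collapse}
For every $\delta>0$ there are matrices $\Omega\succeq0$ and $\Psi$, depending on $N$, with
\begin{align}
\tr\Omega\le(1+\delta)n,\qquad \Omega+\Psi^\top\Psi\preceq\bI,
\end{align}
such that $\cI(\Psi T_i;1)\le o(n)$ for almost all devices and
\begin{align}
H(F\mid Y_1,Y_2)\le H(F\mid Y)+o(n),\qquad Y_1\triangleq\Omega^{1/2}S+Z_1,\quad Y_2\triangleq\Psi S+Z_2.
\label{eq:collapse}
\end{align}
Here $Z_1$ and $Z_2$ are independent standard Gaussian noises.
\end{lemma}
\begin{proof}
Let $r=\tr\Pi$. Let $\mathcal P_a$ be the space of homogeneous polynomials of degree $a$ on $\R^m$, with the inner product given by the uniform probability measure on the unit sphere. Its dimension $d_a$ satisfies $d_{a+1}/d_a=(a+m)/(a+1)$. Fix $a$ so that this ratio is at most $1+\delta$, and define
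\begin{align}
\mathcal K=\big\{f\in\mathcal P_a\otimes\operatorname{range}\Pi:\ f(\bh)^\top B(\bh)=0\text{ for all }\bh\big\}.
\end{align}
The row vector $f^\top B$ has $n$ entries in $\mathcal P_{a+1}$, so $\dim\mathcal K\ge rd_a-nd_{a+1}$.

Let the rows of $L(\bh)$ be $d_a^{-1/2}f(\bh)^\top$, where $f$ runs over an orthonormal basis of $\mathcal K$ (take $L=0$ if $\mathcal K=\{0\}$). For an orthonormal basis of the whole space $\mathcal P_a\otimes\operatorname{range}\Pi$, we have $\sum_ff(\bh)f(\bh)^\top=d_a\Pi$ on the sphere. To see this, note that the sum does not depend on the basis. For a product basis it is $\Pi$ times a rotation-invariant function of mean $d_a$.

It follows that $L^\top L\preceq\Pi$ on the sphere. Equivalence of norms on $\mathcal P_a$, applied to $x^\top L(\cdot)y$ for unit vectors $x$ and $y$, bounds the coefficients of $L$. Thus $L$ is a test. The spherical mean of $\tr L^\top L$ is $\dim\mathcal K/d_a\ge r-(1+\delta)n$. Hence, for some unit vector $\bh^*$,
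\begin{align}
\Omega\triangleq\Pi-L(\bh^*)^\top L(\bh^*)\succeq0\quad\text{has}\quad\tr\Omega\le(1+\delta)n.
\end{align}

By construction $L(\bh_i)T_i=0$, so $L$ is negligible. By Lemma~\ref{lem:diff}, so are all its derivatives. The finite Taylor expansion
\begin{align}
L(\bh^*)T_i=\sum_{|\alpha|\le a}\frac{(\bh^*-\bh_i)^\alpha}{\alpha!}\,\partial^\alpha L(\bh_i)T_i,
\end{align}
together with G2 and tightness, gives $\cI(L(\bh^*)T_i;1)\le o(n)$ for almost all devices.

Take $u\ge1$ from Lemma~\ref{lem:split}(i), and form $\Psi$ by stacking $L(\bh^*)$ and $u^{-1/2}\Pi^\perp$. By G1 and G2,
\[
\cI(\Psi T_i;1)\le\cI(L(\bh^*)T_i;1)+\E\|T_i\|^2/(2u)\le o(n)
\]
for almost all devices. Finally, $\Omega+\Psi^\top\Psi=\Pi+u^{-1}\Pi^\perp\preceq\bI$. The statistic $(\Pi+u\Pi^\perp)(\Omega^{1/2}Y_1+\Psi^\top Y_2)$ is therefore $S$ plus independent noise distributed as $Z^{(1,u)}$, and Lemma~\ref{lem:split}(i) gives~\eqref{eq:collapse}.
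\end{proof}

\subsection{Power Required from Each Device}
Applying the cut-set argument to~\eqref{eq:collapse} already bounds the array gain. For the exact constant we use one more observation. Noise that is correlated with one device is almost independent of the sum over all devices, so it can stand in for the true noise. Such noise can cancel part of that device's signal.

\begin{lemma}[Correlated Gaussian noise]
\label{lem:jam}
Let $X\in\R^n$ have finite second moment, let $\bar x=\frac1n\sum_{k=1}^n(\E X(k)^2)^{1/2}$, and let $x_0\ge\sqrt{12}$. There is a standard Gaussian vector $Z^*$, jointly distributed with $X$, such that
\begin{align}
I(X;X+Z^*)\le n\big(\log x_0-1+\bar x/x_0\big).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:jam}.
\end{proof}

Define $\gamma(R)=e^{2R}$ if $e^{2R}\ge12$, and $\gamma(R)=(e^R-1)^2$ otherwise.

\begin{theorem}
\label{thm:converse}
Under A1--A4, the following holds for almost every channel sequence. Suppose that a sequence of codes has $R_N\ge R>0$ for infinitely many $N$. For every $\epsilon>0$, there are a subsequence and a matrix $Q\in\cQ$ such that all but $o(N)$ devices satisfy
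\begin{align}
P_i\,\bh_i^\top Q\bh_i\ge(1-\epsilon)\gamma(R).
\label{eq:perdevice}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\section{Design Problem and Optimal Solution}
Theorem~\ref{thm:converse} suggests that the BS should optimize a matrix $Q$ in place of a combining vector. Both problems in~\eqref{eq:Gamma} are convex: the first minimizes the convex function $\E[1/(\bh^\top Q\bh)]$, and the second maximizes a concave function. We now show that every $Q\in\cQ$ can be realized, whatever its rank.

\subsection{Orthogonal Space--Time Combining}
For every $m$ there are real $q\times q$ matrices $\Xi_1,\ldots,\Xi_m$ such that $\Xi(\mathbf a)=\sum_ja_j\Xi_j$ satisfies $\Xi(\mathbf a)\Xi(\mathbf a)^\top=\|\mathbf a\|^2\bI$. For example, with $q=2^m$ one may take the symmetric anticommuting involutions
\[
\Xi_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\bI_2^{\otimes(m-j)}.
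\]
These are real orthogonal designs, and shorter ones are given in~\cite{TJC}. We use them at the receiver, as in space--time line coding~\cite{Joung}.

In a block of $q$ channel uses, let $y_j\in\R^q$ be the signal on receive dimension $j$. Device $i$ sends $\Xi(Q^{1/2}\bh_i)^{-1}x_i$, and the BS forms
\begin{align}
\sum_{j=1}^m\Xi(Q^{1/2}\be_j)\,y_j=\sum_{i=1}^Nx_i+z.
\label{eq:adder}
\end{align}
The noise $z$ has covariance $(\tr Q)\bI=\bI$, so~\eqref{eq:adder} is the scalar Gaussian adder channel. If $x_i$ has power $p$, device $i$ transmits with power $p/(\bh_i^\top Q\bh_i)$.

We use two results of Nazer and Gastpar for this adder channel with $p>1$. Sums over suitable prime fields can be computed reliably at every rate below $\frac12\log(p+1/N)$~\cite[Theorem~2]{NG11}. For independent unit-variance Gaussian sources, integer $\ell$, and large $d$, the distortion $(p+1/N)^{-\ell}$ can be approached~\cite[Theorem~3]{NG08}. For $\ell=1$, the latter scheme is uncoded.

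\subsection{Exact Limits}
\begin{theorem}
\label{thm:main}
Under A1--A4, with $\Gamma$ given by~\eqref{eq:Gamma}, the following hold almost surely.
\begin{enumerate}[label=(\alph*)]
\item For every $P>0$,
\begin{align}
\limsup_{N\to\infty}C_N\le\log\big(1+\sqrt{P\Gamma}\big),\qquad\liminf_{N\to\infty}D_N\ge\big(1+\sqrt{P\Gamma}\big)^{-2\ell}.
\end{align}
\item If $P\Gamma\ge12$, then
\begin{align}
\lim_{N\to\infty}C_N=\frac12\log(P\Gamma),\qquad\lim_{N\to\infty}D_N=(P\Gamma)^{-\ell}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R>0$, and suppose that $\limsup C_N>R$ or $\liminf D_N<e^{-2\ell R}$. By~\eqref{eq:operational}, there are codes with $R_N\ge R$ for infinitely many $N$, so~\eqref{eq:perdevice} applies.

Under the sum constraint, averaging~\eqref{eq:perdevice} and using weak convergence gives
\[
P\ge(1-\epsilon)\gamma(R)\,\E\min\{c,1/(\bh^\top Q\bh)\}
\]
for every $c>0$, and we let $c\to\infty$. Under the per-device constraint, the closed set $\{\bh:P\bh^\top Q\bh\ge(1-\epsilon)\gamma(R)\}$ has empirical mass tending to one, hence $\nu$-mass one. In both cases, letting $\epsilon\to0$ yields $\gamma(R)\le P\Gamma$. Since $\gamma(R)\ge(e^R-1)^2$, part (a) follows. If $P\Gamma\ge12$, any $R>\frac12\log(P\Gamma)$ has $\gamma(R)=e^{2R}>P\Gamma$, which proves the converse in (b).

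For achievability, fix a rational $p\in(1,P\Gamma)$ and a matrix $Q$ whose value in~\eqref{eq:Gamma} exceeds $p/P$. The powers $p/(\bh_i^\top Q\bh_i)$ almost surely satisfy A4 for all large $N$. For the sum constraint this follows from the strong law of large numbers. Apply the two lattice results to~\eqref{eq:adder} and let $p\uparrow P\Gamma$.
\end{proof}

Under the per-device constraint, $\Gamma$ is the gain that appears in the multicast capacity $\frac12\log(1+P\Gamma)$ of the reversed channel~\cite{JL}. In this regime, therefore, aggregation and multicasting have the same array gain over all codes.

\begin{remark}
The density in A1 cannot be dropped. If $\nu$ is uniform on $\{\sqrt m\,\be_1,\ldots,\sqrt m\,\be_m\}$, then $\Gamma=1$. Yet each receive dimension is a separate adder channel, and decoding the $m$ partial sums achieves $\frac12\log(mP)$ for $mP>1$. Decoding several partial sums can thus deliver the full array gain when the channels are exactly aligned.
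\end{remark}

\subsection{Rayleigh Fading}
\begin{corollary}
\label{cor:rayleigh}
Consider~\eqref{eq:rayleigh} with $M\ge2$ and the sum constraint.
\begin{enumerate}[label=(\alph*)]
\item Theorem~\ref{thm:main} holds with $\Gamma=(1-1/M)/\sigma_z^2$.
\item Suppose that the devices may send complex symbols, with $n$ and $P$ counted per real symbol. If $P\ge12\sigma_z^2$, then almost surely all limit points of $e^{2C_N}$ and $D_N^{-1/\ell}$ lie in $\big[P/\sigma_z^2,\ 2(1-1/M)P/\sigma_z^2\big]$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By convexity and rotation invariance, $Q=\bI/m$ is optimal, and $\E[m/\|\bh\|^2]=m\sigma_z^2/(m-2)$.

(b) Let $B(\bh)$ now be the real matrix of the map $x\mapsto\bh\otimes x$ on $\mathbb C^{n/2}$. The proof of Theorem~\ref{thm:converse} uses only that $B(\bh)$ is linear in $\bh\in\R^m$, has $n$ columns and at most $mn$ rows, and has norm at most $\|\bh\|$, together with the identity $\sum_jB(\be_j)B(\be_j)^\top=\bI$ in~\eqref{eq:QN}. That sum is now $2\bI$, so the converse holds with $2\Gamma$ in place of $\Gamma$.

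For achievability, use two antennas and the receive form of Alamouti's code~\cite{Alamouti,Joung}. With $y_{jt}$ the output of antenna $j$ at time $t$, the BS forms $(y_{11}+\bar y_{22},\,y_{12}-\bar y_{21})/\sqrt2$. The noise remains white. In the units of~\eqref{eq:rayleigh}, each device's input undergoes a real isometry scaled by $\sqrt g$, where $g\sim\chi_4^2/(2\sigma_z^2)$. Since $\E[1/g]=\sigma_z^2$, inversion gives the adder channel with any $p<P/\sigma_z^2$.
\end{proof}

The uplink of~\cite{KLB} is of the following type once the real part of its output is taken, which can only lower the MSE.

\begin{proposition}
\label{prop:single}
Under~\eqref{eq:rayleigh}, let device $i$ send $a_iV_i$ with $a_i\in\R$, and let the BS apply one vector $\bv\in\R^m$ at every channel use. Almost surely, the least average power needed for any fixed distortion $D$ tends to infinity with $N$.
\end{proposition}
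\begin{proof}
If $\sum_i(a_i\bv^\top\bh_i-1)^2+\|\bv\|^2\le D$, then $\|\bv\|^2\le D$, and all but $4D$ devices have $|a_i\bv^\top\bh_i|\ge\frac12$. Fix $\tau\in(0,1]$. By the uniform law of large numbers for slabs, for large $N$ and every $\bv$, at least $c\tau N$ devices have $|\bv^\top\bh_i|\le\tau\|\bv\|$, where $c>0$ depends only on $\sigma_z$. All but $4D$ of them have $a_i^2\ge1/(4\tau^2D)$. The average power thus has limit inferior at least $c/(4\tau D)$. Let $\tau\to0$.
\end{proof}

\section{Numerical Illustration}
Table~\ref{tab:power} evaluates the many-device limit for~\eqref{eq:rayleigh} with real inputs. For a rate $R$ with $e^{2R}\ge12$, or a distortion $e^{-2\ell R}$, the least average power is $\sigma_z^2e^{2R}M/(M-1)$. The cut-set bound~\eqref{eq:cutset} requires only $\sigma_z^2(e^{2R}-1)/(2M-2)$. For the eight antennas simulated in~\cite{KLB}, the two differ by more than $12$~dB, and adding any number of further antennas saves less than $0.6$~dB.

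\begin{table}[h]
\centering
\caption{Required average power in dB relative to $\sigma_z^2e^{2R}$, as $N\to\infty$.}
\label{tab:power}
\begin{tabular}{lcccc}
\hline
Antennas $M$ & 2 & 4 & 8 & 64\\
\hline
Cut-set bound (large $R$) & $-3.01$ & $-7.78$ & $-11.46$ & $-21.00$\\
Optimum over all codes & $3.01$ & $1.25$ & $0.58$ & $0.07$\\
One combining vector, uncoded & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For independent updates, real inputs, and continuous static fading, we determined the many-device limits of multi-antenna OTA aggregation when $P\Gamma\ge12$. The optimal front end is linear and is found by a convex program, but it combines over time as well as over antennas. Under Rayleigh fading, the array protects against deep fades and gives no power gain proportional to its size. The proof gives no rate of convergence in $N$. The exact limits for $P\Gamma<12$, and for complex inputs with $M>2$, are not determined here, and feedback and correlated updates are outside the model.

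\appendices

\section{Proof of Lemma~\ref{lem:split}}
\label{app:split}
Let $A$ be a finite list of devices, in which a repeated entry stands for an independent copy. For $t>0$, define
\begin{align}
\widehat Z_{A,t}=\E[Z\mid F_A,\,S_A+\sqrt tZ],\qquad J_{A,t}=\E[\widehat Z_{A,t}\widehat Z_{A,t}^\top]=\E[\widehat Z_{A,t}Z^\top].
\end{align}
Then $0\preceq J_{A,t}\preceq\bI$, and $J_{A,t}/t$ is the Fisher information matrix of $S_A+\sqrt tZ$ given $F_A$. We use two properties.
\begin{enumerate}[leftmargin=*,label=\textbf{F\arabic*.}]
\item If $A\subset A'$, the tower property gives $\widehat Z_{A',t}=\E[\widehat Z_{A,t}\mid F_{A'},S_{A'}+\sqrt tZ]$. Hence $J_{A',t}\preceq J_{A,t}$ and $\E\|\widehat Z_{A,t}-\widehat Z_{A',t}\|^2=\tr(J_{A,t}-J_{A',t})$.
\item Adding independent noise reduces Fisher information, so $J_{A,t}/t$ is nonincreasing in $t$. By de Bruijn's identity, $H(S_A+\sqrt tZ\mid F_A)$ has derivative $\tr J_{A,t}/(2t)$. Adding independent $\cN(0,\Sigma)$ noise raises this entropy by at most $\tr(\Sigma J_{A,t})/(2t)$.
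\end{enumerate}

\emph{Step 1: A list size at which further devices change little.}
Let $A$ consist of $k$ independent uniform draws from $[N]$, with the labels included in all conditioning. Write $\widehat Z_{k,t}$ for the estimate and $J_{k,t}$ for the average of $J_{A,t}$. Pass to a subsequence along which $\tr J_{k,t}/n\in[0,m]$ converges for every $k$ and every rational $t$. By F1, these limits decrease in $k$ to some $j(t)$.

By a diagonal choice, there is $k=k_N\to\infty$ with $k^2=o(N)$ and $\tr J_{qk,t}/n\to j(t)$ for every fixed integer $q\ge1$ and rational $t$. Put $J_t=J_{k,t}$. Then $J_t-J_{qk,t}$ is positive semidefinite with trace $o(n)$.

\emph{Step 2: Monotonicity in the noise level.}
Take $q$ independent lists of size $k$, with independent noises $Z_1,\ldots,Z_q$ and estimates $\widehat Z_1,\ldots,\widehat Z_q$ at level $t$. Adding their observations gives a list of size $qk$ at level $qt$, with noise $\bar Z=q^{-1/2}\sum_aZ_a$. Its estimate $\widehat Z_{qk,qt}$ is a conditional expectation of
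\[
\Phi=q^{-1/2}\textstyle\sum_a\widehat Z_a.
\]
The summands are independent and centered, so $J_{qk,qt}\preceq J_t$. By Step~1,
\begin{align}
\tr(\Sigma J_{qt})\le\tr(\Sigma J_t)+o(n)\quad\text{uniformly over }0\preceq\Sigma\preceq\bI.
\label{eq:stam}
\end{align}
For rational $t'<t$ and $q=\lfloor t/t'\rfloor$, F2 and~\eqref{eq:stam} give $j(t)\le\frac t{qt'}j(t')$. Hence $j(t')\to j_0\triangleq\sup_tj(t)$ as $t'\to0$ through the rationals. For real $t$, F2 gives $\liminf_N\tr J_t/n\ge(t/t')j(t')$ for every rational $t'>t$. Therefore
\begin{align}
\liminf_{t\to0}\ \liminf_{N\to\infty}\ \tr J_t/n\ge j_0.
\label{eq:j0}
\end{align}

\emph{Step 3: At small $t$, $J_t$ is nearly a projection.}
Let $t$ be rational and $\phi_t(Z)=\E[\widehat Z_{k,t}\mid Z]$. Give two independent lists the \emph{same} noise $Z$. By F1 and Step~1, both estimates are within $o(n)$ in mean square of the estimate from the merged list. Given $Z$, they are i.i.d.\ with mean $\phi_t(Z)$. It follows that
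\begin{align}
\E\|\widehat Z_{k,t}-\phi_t(Z)\|^2=o(n),\qquad\E\|\widehat Z_{2k,t}-\phi_t(Z)\|^2=o(n).
\label{eq:phi}
\end{align}
Return to Step~2 with $q=2$, and apply~\eqref{eq:phi} at level $2t$:
\begin{align}
\tr J_{2t}&=\E\langle\widehat Z_{2k,2t},\Phi\rangle+o(n)=\E\big\langle\phi_{2t}(\bar Z),\E[\Phi\mid\bar Z]\big\rangle+o(n)\notag\\
&\le\tfrac12\tr J_{2t}+\tfrac12\E\big\|\E[\Phi\mid\bar Z]\big\|^2+o(n).
\label{eq:half}
\end{align}
Here $\E[\Phi\mid\bar Z]=\sqrt2\,\E[\phi_t(Z_1)\mid\bar Z]$. This operation multiplies the squared norm of the degree-$p$ Hermite component of $\phi_t$ by $2^{1-p}$. The function $\phi_t$ has mean zero, its degree-one component is $J_tZ$, and its squared norm is at most $\tr J_t$. Thus
\[
\E\big\|\E[\Phi\mid\bar Z]\big\|^2\le\tr J_t^2+\tfrac12\tr(J_t-J_t^2).
\]
Combining this with~\eqref{eq:half} gives
\begin{align}
\tr(J_t-J_t^2)\le2\big(j(t)-j(2t)\big)n+o(n).
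\label{eq:proj}
\end{align}

\emph{Step 4: The projection.}
Let $t_N\to0$ through powers of two. By Step~2 and~\eqref{eq:proj}, this can be done so slowly that three conditions hold: $\tr J_{t_N}/n\to j_0$; $\tr(J_{t_N}-J_{t_N}^2)=o(n)$; and, for each fixed $s\in\{1,\frac12,\ldots\}$, $\tr(\Sigma J_s)\le\tr(\Sigma J_{t_N})+o(n)$ uniformly over $0\preceq\Sigma\preceq\bI$.

Let $\Pi$ project onto the eigenvectors of $J_{t_N}$ with eigenvalue at least $\frac12$. Since $\min(x,1-x)\le2x(1-x)$ on $[0,1]$, the trace norm of $J_{t_N}-\Pi$ is $o(n)$. Consequently,
\begin{align}
\tr\Pi=j_0n+o(n),\qquad\tr(\Pi^\perp J_s)=o(n)\quad\text{for each fixed }s\in\{1,\tfrac12,\ldots\}.
\label{eq:Pi}
\end{align}

\emph{Step 5: Proof of (i).}
With probability tending to one, the random list has no repetition, and then $J_{[N],1}\preceq J_{A,1}$ by F1. Hence $\tr(\Pi^\perp J_{[N],1})=o(n)$. Choose $u\ge1$ tending to infinity with $u\tr(\Pi^\perp J_{[N],1})=o(n)$. Since $H(S+Z^{(1,u)})\ge H(Y)$, F2 gives
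\begin{align}
H(F\mid S+Z^{(1,u)})-H(F\mid Y)\le H(S+Z^{(1,u)}\mid F)-H(Y\mid F)\le\frac u2\tr(\Pi^\perp J_{[N],1})=o(n).
\end{align}

\emph{Step 6: Proof of (ii).}
Let $\mathcal E_A\ge0$ be the difference of the two mutual informations in~\eqref{eq:discrete}. Then
\begin{align}
\mathcal E_A=\frac{\tr\Pi}2\log\frac1s-\big[H(S_A+Z\mid F_A)-H(S_A+Z^{(s,1)}\mid F_A)\big].
\end{align}
The bracket equals $I(G;F_A,S_A+Z^{(s,1)}+G)$ for an independent $G\sim\cN(0,(1-s)\Pi)$. By data processing, $\mathcal E_A$ is therefore nondecreasing in $A$. For the random list, comparing both entropies with $H(S_A+\sqrt sZ\mid F_A)$ and using F2 gives
\begin{align}
\E[\mathcal E_A]\le\int_s^1\frac{\tr\Pi-\tr J_t}{2t}\,dt+\frac{\tr(\Pi^\perp J_s)}{2s}.
\end{align}
By~\eqref{eq:Pi} and Fatou's lemma, the right side is at most $\omega(s)n+o(n)$, where
\[
\omega(s)=\int_s^1\Big(j_0-\liminf_N\frac{\tr J_t}n\Big)_+\frac{dt}{2t}.
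\]
By~\eqref{eq:j0}, $\omega(s)/\log(1/s)\to0$. Because $k\to\infty$, the random list meets all the prescribed sets with probability tending to one. Some list that meets them all thus has $\mathcal E_A\le\omega(s)n+o(n)$. Keeping one device from each set does not increase $\mathcal E_A$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:diff}}
\label{app:diff}
Suppose that $L$ is negligible and $\partial_jL$ is not. By tightness, along a subsequence there are constants $\epsilon,b,s_0>0$ and sets $\mathcal B$ of at least $\epsilon N$ devices such that
\begin{align}
\|\bh_i\|\le b,\qquad\E\|T_i\|^2\le bn,\qquad\cI\big(\partial_jL(\bh_i)T_i;s_0\big)\ge3\epsilon n\qquad(i\in\mathcal B).
\end{align}
Let $c\ge1$ bound $L$ and its first two derivatives on the ball of radius $b$. By G1, there is a constant $s_1\ge s_0$ with $\cI(\partial_jL(\bh_i)T_i;s_1)\le\epsilon n$ on $\mathcal B$. Fix $\rho\in(0,\frac12]$ with $4\rho^2s_1\le s_0$. Below, $K$ is a large integer that is fixed before $N\to\infty$, and implied constants depend on neither $K$ nor $N$. Put $s_*=\rho^{4K}s_0/2$.

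\emph{Step 1: Devices at many distances from one point.}
Along a further subsequence, $\frac1N\sum_{i\in\mathcal B}\delta_{\bh_i}$ converges weakly to a nonzero measure dominated by $\nu$. Its support $\mathcal S$ is compact and, by A1, has positive volume. Translation is continuous in $L^1$, so
\[
\operatorname{vol}\{\bg\in\mathcal S:\bg-\rho^l\be_j\in\mathcal S\}\to\operatorname{vol}\mathcal S\quad\text{as }l\to\infty.
\]
By averaging, for large $K$ there are $\bg\in\mathcal S$ and $\Lambda\subset\{K+1,\ldots,2K\}$ with $|\Lambda|\ge K/2$ and $\bg-\rho^l\be_j\in\mathcal S$ for all $l\in\Lambda$.

The open balls of radius $\rho^{4K}$ around $\bg$ and these points are disjoint for large $K$. In each ball, the members of $\mathcal B$ make up a fraction of $[N]$ that is bounded away from zero. Since $L$ is negligible, we may discard $o(N)$ of them and assume that
\begin{align}
\cI\big(L(\bh_i)T_i;s_*/4\big)\le\epsilon n/4.
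\label{eq:negl}
\end{align}
Let $s$ be the largest element of $\{1,\frac12,\ldots\}$ not exceeding $s_*/(2c^2)$, so that $\log(1/s)$ is of order $K$. Lemma~\ref{lem:split}(ii) supplies a device $i_0$ near $\bg$ and a device $i_l$ near $\bg-\rho^l\be_j$ for each $l\in\Lambda$. Let $A$ be the set of these devices. Since $\E\|S_A\|^2\le(K+1)^2bn$, the Gaussian capacity bound and~\eqref{eq:discrete} give
\begin{align}
I(U_A;S_A+Z^{(s,1)}\mid F_A)\le O(n\log K)+\omega(s)n+o(n).
\label{eq:upperA}
\end{align}

\emph{Step 2: Each device is informative at its own scale.}
Apply the one matrix $L(\bg)$ to all these devices, and write $W_l=L(\bg)T_{i_l}$ for $l\in\Lambda\cup\{0\}$. For $l\in\Lambda$, Taylor's theorem gives
\begin{align}
W_l=\rho^l\,\partial_jL(\bh_{i_l})T_{i_l}+W_l',\qquad\E\big\|W_l'-L(\bh_{i_l})T_{i_l}\big\|^2=O(\rho^{4l}n).
\end{align}
Similarly, $\E\|W_0-L(\bh_{i_0})T_{i_0}\|^2=O(\rho^{8K}n)$. By~\eqref{eq:negl}, G1, and G2, for large $K$,
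\begin{align}
\cI(W_l';\rho^{2l}s_0/2)\le\epsilon n/2,\qquad\cI(W_0;s_*/2)\le\epsilon n/2.
\label{eq:rest}
\end{align}
Two more applications of G2 give
\begin{align}
\cI(W_l;\rho^{2l}s_0/2)\ge\tfrac52\epsilon n,\qquad\cI(W_l;2\rho^{2l}s_1)\le\tfrac32\epsilon n.
\end{align}
The intervals $[\rho^{2l}s_0/2,\,2\rho^{2l}s_1]$ have disjoint interiors and lie in $[s_*,\infty)$. The $W_l$ are independent, so G3 shows that $W=\sum_{l\in\Lambda}W_l$ has an information increment of at least $\epsilon n$ on each interval. Therefore
\begin{align}
\cI(W;s_*)\ge\epsilon nK/2.
\label{eq:lowerW}
\end{align}

\emph{Step 3: Contradiction.}
Let $Y'=W+W_0+\sqrt{s_*/2}\,Z'$ and $Y''=W_0+\sqrt{s_*/2}\,Z''$, with independent noises. Then $Y'-Y''$ is $W$ observed at noise level $s_*$. By the chain rule and G2,
\begin{align}
\cI(W;s_*)=I(U_{A\setminus\{i_0\}};Y'-Y'')\le I(U_{A\setminus\{i_0\}};F_A)+I(U_A;Y'\mid F_A)+I(U_A;Y''\mid F_A).
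\end{align}
The first term is $O(n\log K)$ by~\eqref{eq:mask}. The last is at most $\cI(W_0;s_*/2)\le\epsilon n/2$. For the middle term, $W+W_0=L(\bg)S_A$, $L(\bg)=L(\bg)\Pi$, and $s\|L(\bg)\|^2\le s_*/2$. Hence $Y'$ can be simulated from $S_A+Z^{(s,1)}$, and~\eqref{eq:upperA} applies.

Comparing with~\eqref{eq:lowerW}, dividing by $n$, and letting $N\to\infty$, we obtain $\epsilon K/2\le O(\log K)+\omega(s)$. Since $\omega(s)/K\to0$, this fails for large $K$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:jam}}
\label{app:jam}
Let $x_k=(\E X(k)^2)^{1/2}$, and set
\[
\lambda_k=\max\{x_k^2,\tfrac{17}4\},\qquad\beta_k=\frac1{\lambda_k-1}\le\frac4{13},\qquad\kappa_k=\frac1{1+\beta_k}=1-\frac1{\lambda_k}.
\]
We regard $\beta$ and $\kappa$ as diagonal matrices and use the norm $\|\xi\|_\beta^2=\E[\xi^\top\beta\xi]$ on random vectors. Let $Z_0$ be a standard Gaussian independent of $X$, and let $Y_0=\kappa X+\kappa^{1/2}Z_0$. Couple $Y_0$ optimally in this norm with $G\sim\cN(0,\beta^{-1})$, and put $\Delta=G-Y_0$ and $w=\|\Delta\|_\beta$. With a fresh standard Gaussian $Z_1$, define
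\begin{align}
Z^*=-\beta G+(\bI-\beta)^{1/2}Z_1,\qquad Y^*=X+Z^*.
\end{align}
Then $Z^*$ is standard Gaussian, and
\begin{align}
Y^*+\beta\Delta=\kappa X-\beta\kappa^{1/2}Z_0+(\bI-\beta)^{1/2}Z_1.
\label{eq:same}
\end{align}
Since $\beta^2\kappa+\bI-\beta=\kappa$, the vector~\eqref{eq:same} has conditional law $\cN(\kappa X,\kappa)$ given $X$, as does $Y_0$. Consider the relative entropies
\[
\mathcal D_1=\E\,\mathrm{KL}\big(P_{Y^*\mid X}\,\|\,\cN(\kappa X,\kappa)\big),\qquad\mathcal D_2=\mathrm{KL}\big(P_{Y^*}\,\|\,\cN(0,\beta^{-1})\big).
\]
Given $(X,Z_0,G)$, the vectors $Y^*$ and~\eqref{eq:same} are Gaussian with covariance $\bI-\beta$ and means differing by $\beta\Delta$. Joint convexity of relative entropy gives
\[
\mathcal D_1\le\tfrac12\E\big[\Delta^\top\beta^2(\bI-\beta)^{-1}\Delta\big]\le\tfrac29w^2.
\]
By~\eqref{eq:same}, the triangle inequality for the Wasserstein distance in this norm, and G4 after whitening,
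\[
w\le\|\beta\Delta\|_\beta+\sqrt{2\mathcal D_2}\le\tfrac4{13}w+\sqrt{2\mathcal D_2}.
\]
Hence $\mathcal D_2\ge\frac{81}{338}w^2\ge\frac29w^2\ge\mathcal D_1$.

In coordinate $k$, the log-ratio of the densities of $\cN(\kappa_kx,\kappa_k)$ and $\cN(0,1/\beta_k)$ at $y$ is $\frac12\log\lambda_k+x^2/(2\lambda_k)-(y-x)^2/2$. Since $\E Z^*(k)^2=1$,
\begin{align}
I(X;Y^*)=\mathcal D_1-\mathcal D_2+\sum_k\Big(\frac12\log\frac{\lambda_k}e+\frac{x_k^2}{2\lambda_k}\Big)\le\sum_k\psi(x_k),
\end{align}
where $\psi(x)=\log x$ for $x^2\ge\frac{17}4$, and $\psi(x)=\frac12\log\frac{17}{4e}+\frac2{17}x^2$ otherwise.

It remains to check that $\psi(x)\le\log x_0-1+x/x_0$ for $x\ge0$. For $x^2\ge\frac{17}4$, this is concavity of the logarithm. On the remaining interval $\psi$ is convex and agrees with $\log x$ at the right endpoint, so it suffices to check $x=0$. There the claim reads $17e/4\le x_0^2$, which holds because $17e/4<12$. Summing over $k$ proves the lemma. \hfill$\blacksquare$

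\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}
Restrict to the values of $N$ with $R_N\ge R$. Fix $\delta\in(0,\frac12)$, and take $\Omega$, $\Psi$, $Y_1$, and $Y_2$ from Lemma~\ref{lem:collapse}. With a fresh standard Gaussian $Z'$, let
\[
\widetilde Y=\Omega^{1/2}S+\sqrt\delta\,Z',\qquad\Theta=(F,\widetilde Y,Y_2).
\]

\emph{Step 1: A typical device is nearly independent of $\Theta$.}
Since $\Omega+\Psi^\top\Psi\preceq\bI$, the pair $(\widetilde Y,Y_2)$ can be simulated from $S+\sqrt\delta Z$. By the Cauchy--Schwarz inequality, $\E\|S\|^2=O(N^2n)$. Independence of the devices, \eqref{eq:mask}, and the Gaussian capacity bound give
\begin{align}
\sum_{i=2}^NI(U_i;\Theta)\le I(U_2,\ldots,U_N;\Theta)\le\frac n2\log N+\cI(S;\delta)=O(n\log N).
\end{align}
Thus $I(U_i;\Theta)\le o(n)$ for almost all devices.

\emph{Step 2: Replacing the noise.}
Fix a device $i$, and write $U_{-i}$ for all the others. Let $Z^*\sim\cN(0,\bI)$ be generated in any way from $U_i$ and fresh randomness. Applying G4 conditionally on $\Theta$ yields a standard Gaussian $Z^\circ$, independent of $\Theta$, with
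\[
\E\|Z^\circ-Z^*\|^2\le2I(Z^*;\Theta)\le2I(U_i;\Theta).
\]
With another fresh standard Gaussian $Z''$, set
\begin{align}
Y_a=\widetilde Y+\sqrt{1-2\delta}\,Z^*,\qquad Y_b=\sqrt{1-2\delta}\,(Z^\circ-Z^*)+\sqrt\delta\,Z''.
\end{align}
Then $(F,Y_a+Y_b,Y_2)$ has exactly the law of $(F,Y_1,Y_2)$. Given $U_{-i}$, the sum $F$ is a translate of $V_i$. Therefore, by~\eqref{eq:collapse},
\begin{align}
nR\le H(V_i)-H(V_i\mid Y_a,Y_b,Y_2,U_{-i})+o(n)\le I(U_i;Y_a,Y_b,Y_2\mid U_{-i})+o(n).
\end{align}
In the chain rule with $Y_b$ taken last, its contribution is at most
\[
H(Y_b)-H(\sqrt\delta Z'')\le\E\|Z^\circ-Z^*\|^2/(2\delta)\le I(U_i;\Theta)/\delta.
\]
After the other devices' signals are subtracted from $Y_a$ and $Y_2$, the remainders are conditionally independent given $U_i$. Together with $U_i$, they are independent of $U_{-i}$. By G2 and data processing, they contribute at most
\[
I\big(U_i;\Omega^{1/2}T_i+\sqrt{1-2\delta}\,Z^*\big)+\cI(\Psi T_i;1).
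\]
Step~1 and Lemma~\ref{lem:collapse} now show that, for almost all devices and uniformly over the choice of $Z^*$,
\begin{align}
nR\le I\big(U_i;\Omega^{1/2}T_i+\sqrt{1-2\delta}\,Z^*\big)+o(n).
\label{eq:single}
\end{align}

\emph{Step 3: Evaluating the bound.}
Define the positive semidefinite matrix $Q_N$ by $\bh^\top Q_N\bh=\frac1n\tr\big(B(\bh)^\top\Omega B(\bh)\big)$. Since $\sum_jB(\be_j)B(\be_j)^\top=\bI$,
\begin{align}
\tr Q_N=\frac1n\tr\Omega\le1+\delta.
\label{eq:QN}
\end{align}
Let $G_i=B(\bh_i)^\top\Omega B(\bh_i)$, an $n\times n$ matrix. By the polar decomposition, $\Omega^{1/2}T_i$ is the image of $G_i^{1/2}X_i$ under a linear isometry. Express $X=G_i^{1/2}X_i/\sqrt{1-2\delta}$ in an eigenbasis of $G_i$. By the Cauchy--Schwarz inequality, the quantity $\bar x$ of Lemma~\ref{lem:jam} satisfies
\begin{align}
\bar x^2\le\frac{\tr G_i\cdot\E\|X_i\|^2}{n^2(1-2\delta)}=\frac{P_i\,\bh_i^\top Q_N\bh_i}{1-2\delta}.
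\label{eq:xbar}
\end{align}

If $e^{2R}\ge12$, choose $Z^*$ on the image of the isometry by Lemma~\ref{lem:jam} with $x_0=e^R$, and independently on its orthogonal complement. Then~\eqref{eq:single} gives $R\le R-1+e^{-R}\bar x+o(1)$, so $\bar x\ge e^R-o(1)$. Otherwise, choose $Z^*$ independent of $U_i$. The Gaussian capacity bound, the inequality $\frac12\log(1+x^2)\le\log(1+x)$, and Jensen's inequality give $R\le\log(1+\bar x)+o(1)$. In both cases, \eqref{eq:xbar} shows that almost all devices satisfy
\[
P_i\,\bh_i^\top Q_N\bh_i\ge(1-2\delta)\gamma(R)-o(1).
\]

By~\eqref{eq:QN}, $Q_N$ converges along a subsequence to some $Q_\infty$ with $Q_\infty\preceq(1+\delta)Q$ for some $Q\in\cQ$. By tightness, $Q_N$ may be replaced by $Q_\infty$ in the last display. Choosing $\delta$ so that $(1-2\delta)/(1+\delta)>1-\epsilon$ gives~\eqref{eq:perdevice}. \hfill$\blacksquare$

\end{document}
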